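\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\E}{\mathbb E}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{A Short Proof of the Dynamic Regret Bound\\ for Tempo Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main dynamic regret theorem for \texttt{ProST-T}, the algorithm of Lee et al.\ for non-stationary reinforcement learning (RL). The theorem bounds the regret by a forecasting term plus a term that decreases with the policy training time. The original proof imports two convergence theorems for natural policy gradient. Ours uses only Bellman equations, the non-negativity of relative entropy, and the Azuma--Hoeffding inequality. The main step is to compare two actions at the same state. The normalizing constant of the policy update then cancels, and a single scalar contracts, even when policy evaluation is inexact. The resulting bound is at least as strong as the original in every term. We also derive a sliding-window regret bound and the formulas for the training time, with corrections where the printed versions need them.
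\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent needs time to train, and a non-stationary environment keeps changing during that time. Longer training gives a better policy for the agent's model, but the model is older when the policy is used. Lee et al.\ \cite{lee2023} formalized this trade-off in the \texttt{ProST} framework, which forecasts the next Markov decision process (MDP) and makes $\Delta_\pi$ policy updates in the forecast. Their main theorem \cite[Theorem 1]{lee2023} bounds the dynamic regret of the tabular instance \texttt{ProST-T} by a forecasting term $\Reg_I$ plus a training term $\Reg_{II}$. Their choice of $\Delta_\pi$ rests on this bound.

This paper simplifies its proof. The hardest part of the original argument lies in two cited results on natural policy gradient (NPG): \cite[Theorem 2]{cen2022} with entropy regularization, and \cite[Theorem 5.3]{agarwal2021} without it. The first is proved with a performance difference lemma, an auxiliary sequence of unnormalized policies, and a linear system of three coupled error recursions. We need neither the two theorems nor these devices.

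An example shows the idea. Take one state, discount factor zero, learning rate $\eta$ and entropy coefficient $\tau$. For any two actions $a$ and $b$, an exact NPG update multiplies $R(a)-R(b)+\tau\log(\pi(b)/\pi(a))$ by $1-\eta\tau$. Our key observation is that this calculation extends to an MDP if $a$ is given its \textbf{optimal} value and $b$ its \textbf{current} value. The single number
\[
\max_{s,a,b}\Big\{Q^*(s,a)-Q^\pi_\tau(s,b)+\tau\log\frac{\pi(b|s)}{\pi(a|s)}\Big\}
\]
bounds $V^*-V^\pi_\tau$, and its positive part contracts at the same rate, up to the evaluation error.

We use this to bound the training error (Proposition \ref{prop:train}). A backward induction and one martingale then give the main theorem (Theorem \ref{thm:main}). The whole proof is in Appendices \ref{app:prelim} and \ref{app:main}. Two applications, which that proof does not use, treat the sliding-window forecaster (Theorem \ref{thm:window}) and the choice of tempo (Theorem \ref{thm:tempo}).

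\medskip\noindent\textbf{Notation}

\noindent Inequalities between functions are pointwise. For a function $x$ on a finite set, let $\|x\|_+:=\max(0,\max x)$, so that $\|x\|_+\le\|x\|_\infty$. We write $\vee$ for maximum and $\wedge$ for minimum. For a kernel $P$ and a policy $\pi$, let $(PV)(s,a):=\sum_{s'}P(s'|s,a)V(s')$ and $(P^\pi V)(s):=\sum_a\pi(a|s)(PV)(s,a)$. A kernel is \emph{substochastic} if it is non-negative and each row sums to at most one.

\section{Problem statement: Regret over wall-clock time}

\subsection{Time-elapsing Markov decision process}

The setting is that of \cite{lee2023}. Fix finite sets $\cS$ and $\cA$, a horizon $H$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. Episodes $k=1,\dots,K$ take place at wall-clock times $\Delta_\pi$ apart, where $\Delta_\pi$ is a positive integer. During episode $k$ the environment has transition kernel $P_k$ and reward function $R_k$. The agent starts from $s^k_0\sim\rho$, follows a policy $\wh\pi^k$, and visits the pairs $z^k_h=(s^k_h,a^k_h)$ for $0\le h<H$.

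Let $V^k_h,Q^k_h$ be the discounted values of $\wh\pi^k$ from step $h$ to the horizon. Let $V^{*,k}_h,Q^{*,k}_h$ be the optimal values over all policies, including step-dependent ones. All of them vanish at $h=H$. The dynamic regret of the forecasted policies is
\[
\Reg:=\sum_{k=2}^K\big(V^{*,k}_0(\rho)-V^k_0(\rho)\big).
\]

\subsection{Time-elapsing variation budget}

The following notions are used only in the applications.

\begin{definition}[Variation budgets]
Let $B_r(\Delta_\pi):=\sum_{k<K}\|R_{k+1}-R_k\|_\infty$ and $B_p(\Delta_\pi):=\sum_{k<K}\max_z\|P_{k+1}(\cdot|z)-P_k(\cdot|z)\|_1$.
\end{definition}

\begin{assumption}[Drifting constants]\label{ass:drift}
For some $\alpha_r,\alpha_p\ge0$ and all $\Delta_\pi\ge1$, we have $B_r(\Delta_\pi)\le\Delta_\pi^{\alpha_r}B_r(1)$ and $B_p(\Delta_\pi)\le\Delta_\pi^{\alpha_p}B_p(1)$.
\end{assumption}

\section{Future policy optimizer}

\subsection{MDP forecaster}

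Before episode $k\ge2$, the agent builds a forecast $(\wh P_k,\wh R_k)$ from the past by an arbitrary rule. We assume that $|R_k|,|\wh R_k|\le r$ for a constant $r$, which is $r_{\max}\vee\wh r_{\max}$ in \cite{lee2023}. We allow $\wh P_k$ to be substochastic, because the least-squares forecaster of \cite{lee2023} produces such kernels.

Values in the forecast are defined by their Bellman equations. We write $\wh V^k_h,\wh Q^k_h$ for the finite-horizon values of $\wh\pi^k$. For the infinite horizon, $\wh V^{\pi,k}_\infty$ is the value of a policy $\pi$, and $\wh V^{*,k}_\infty,\wh Q^{*,k}_\infty$ are the optimal values. Every value defined so far is at most $r/(1-\gamma)$ in absolute value.

\subsection{Training in the forecast}

Fix an episode and drop the index $k$. Training starts from a policy $\pi_0$ with full support, which in \texttt{ProST-T} is the policy of the previous episode. For $\tau\ge0$, the regularized values of the $g$th iterate solve
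\[
Q_{(g)}=\wh R+\gamma\wh PV_{(g)},\qquad V_{(g)}(s)=\sum_a\pi_g(a|s)\big(Q_{(g)}(s,a)-\tau\log\pi_g(a|s)\big).
\]
Given any estimate with $\|\wt Q_{(g)}-Q_{(g)}\|_\infty\le\delta$, the NPG update \cite{kakade2001,cen2022} is
\begin{equation}\label{eq:npg}
\pi_{g+1}(a|s)\propto\pi_g(a|s)^{\alpha}\exp\big(\sigma\wt Q_{(g)}(s,a)\big),\qquad\sigma:=\frac\eta{1-\gamma},\quad\alpha:=1-\sigma\tau.
\end{equation}
The agent executes $\wh\pi=\pi_{\Delta_\pi}$. Both variants analyzed in \cite{lee2023} are covered.

\medskip\noindent\textbf{(1) With entropy regularization ($\texttt{Alg}_\tau$).} Here $\tau>0$ and $0<\eta\le(1-\gamma)/\tau$. The regularized optimum is given by
\[
Q^*_\tau=\wh R+\gamma\wh PV^*_\tau,\qquad V^*_\tau(s)=\tau\log\sum_ae^{Q^*_\tau(s,a)/\tau},\qquad\tau\log\pi^*_\tau=Q^*_\tau-V^*_\tau.
\]
As in \cite{cen2022,lee2023}, set
\[
C_1:=\|Q^*_\tau-Q_{(0)}\|_\infty+2\alpha\tau\|\log\pi^*_\tau-\log\pi_0\|_\infty,\qquad C_2:=\frac{2\delta}{1-\gamma}\Big(1+\frac\gamma{\eta\tau}\Big),
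\]
and define
\[
\varepsilon(\Delta_\pi):=(1-\eta\tau)^{\Delta_\pi-1}C_1+C_2+\frac{\tau\log|\cA|}{1-\gamma}.
\]

\noindent\textbf{(2) Without entropy regularization ($\texttt{Alg}$).} Here $\tau=\delta=0$ and $\eta>0$. Set $D_0:=\|\wh V^*_\infty-V_{(0)}\|_\infty$ and $L_0:=\|\log\pi_0\|_\infty$, and define
\[
\varepsilon(\Delta_\pi):=\frac1{\Delta_\pi}\Big(\frac{\gamma D_0}{1-\gamma}+\frac{L_0}\eta\Big).
\]
In statements about several episodes, $C_1$, $D_0$ and $L_0$ denote their maxima over the episodes.

\section{Time optimizer}

\subsection{Theoretical analysis}

The quality of a forecast is measured by the residuals that its values leave in the true Bellman equation.

\begin{definition}[Model prediction errors]
Let
\[
\bar\iota^{(k)}_\infty:=R_k+\gamma P_k\wh V^{*,k}_\infty-\wh Q^{*,k}_\infty,\qquad\iota^{(k)}_h:=R_k+\gamma P_k\wh V^k_{h+1}-\wh Q^k_h,
\]
with totals
\[
\bar\iota^K_+:=\sum_{k=2}^K\|\bar\iota^{(k)}_\infty\|_+,\qquad\iota^K_H:=\sum_{k=2}^K\sum_{h=0}^{H-1}\gamma^h\iota^{(k)}_h(z^k_h).
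\]
\end{definition}

The weights $\gamma^h$ appear in the proof of \cite[Theorem 1]{lee2023} but are missing from its printed statement. Section \ref{sec:printed} shows that they are needed.

\begin{theorem}[\texttt{ProST-T} dynamic regret]\label{thm:main}
For either variant, any forecaster and any $p\in(0,1)$, with probability at least $1-p/2$ we have $\Reg\le\Reg_I+\Reg_{II}$, where
\[
\Reg_I=\frac{\bar\iota^K_+}{1-\gamma}-\iota^K_H+C_p\sqrt{K-1},\qquad\Reg_{II}=C_{II}[\Delta_\pi]\,(K-1),
\]
\[
C_p=\frac r{1-\gamma}\sqrt{8\Big(H\wedge\frac1{1-\gamma^2}\Big)\log\frac2p},\qquad C_{II}[\Delta_\pi]=\varepsilon(\Delta_\pi)+\frac{2\gamma^Hr}{1-\gamma}.
\]
\end{theorem}

\begin{remark}[The original bound follows]
The bound of \cite{lee2023}, with the explicit constants from its appendix, has $\sum_k\|\bar\iota^{(k)}_\infty\|_\infty$ in place of $\bar\iota^K_+$ and $\frac{4r}{1-\gamma}\sqrt{H\log(4/p)}$ in place of $C_p$. For $\texttt{Alg}_\tau$, its $C_{II}$ is
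\[
(\gamma+2)\big[(1-\eta\tau)^{\Delta_\pi-1}C_1+C_2\big]+\frac{2\tau\log|\cA|}{1-\gamma}+\frac{4\gamma^Hr}{1-\gamma}.
\]
Each of these terms is at least as large as ours. For $\texttt{Alg}$, its $C_{II}$ is $\big(\frac1{(1-\gamma)^2}+\frac{\log|\cA|}\eta\big)\frac1{\Delta_\pi}+\frac{4\gamma^Hr}{1-\gamma}$. This constant is taken from \cite{agarwal2021}, which assumes a uniform initial policy and rewards in $[0,1]$. Under those assumptions $L_0=\log|\cA|$ and $D_0\le1/(1-\gamma)$, so it is recovered too.
\end{remark}

\subsubsection{Analysis of $\Reg_{II}$}

The next proposition replaces both imported convergence theorems.

\begin{proposition}[Training error]\label{prop:train}
For either variant and in every episode, $\wh V^*_\infty-\wh V^{\wh\pi}_\infty\le\varepsilon(\Delta_\pi)$.
\end{proposition}

The proof writes \eqref{eq:npg} as an identity for the odds of two actions. Averaging the identity shows that an update loses at most $2\delta/(1-\gamma)$ in value. Maximizing over the two actions then gives the rate for $\texttt{Alg}_\tau$, and summing over the iterations gives the rate for $\texttt{Alg}$.

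\subsubsection{Analysis of $\Reg_I$}

To bring in the environment tempo, consider the sliding-window forecaster \texttt{SW-LSE} of \cite{lee2023}. The window of episode $k$ consists of episodes $1\vee(k-w),\dots,k-1$. Let $N_k(z)$ count the visits to $z$ in this window, and let $N_k(z,s')$ count those followed by $s'$. A visit in episode $j$ reveals the reward $R_j(z)$, and $Y_k(z)$ is the sum of these rewards over the window. With $u_k:=(\lambda+N_k)^{-1/2}$, the forecast is
\[
\wh P_k(s'|z)=u_k(z)^2N_k(z,s'),\qquad\wh R_k=u_k^2Y_k+2\beta u_k.
\]

\begin{theorem}[Dynamic regret with \texttt{SW-LSE}]\label{thm:window}
Suppose that $0\le R_k\le r_{\max}$, $\lambda\ge1$ and $1\le w\le K-1$. Put $L:=\log(4|\cS|^2|\cA|HK^2/p)$ and $\kappa:=H(\sqrt\lambda+|\cS|\sqrt L)$. Choose $\beta\ge r_{\max}\kappa/2$ and let $r:=r_{\max}+2\beta/\sqrt\lambda$. Then, with probability at least $1-p$,
\[
\Reg\le C_I[B(\Delta_\pi)]\,w+4H(2\beta+r\kappa)(K-1)\sqrt{\frac{|\cS||\cA|}w}+C_p\sqrt{K-1}+\Reg_{II},
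\]
where $C_I[B(\Delta_\pi)]:=\big(\frac1{1-\gamma}+H\big)B_r(\Delta_\pi)+\frac{\gamma Hr}{1-\gamma}B_p(\Delta_\pi)$.
\end{theorem}

Take the smallest permitted $\beta$. When $w\asymp(K/C_I)^{2/3}$ is admissible, the first two terms are of order $C_I^{1/3}K^{2/3}$ up to logarithms, which is the rate stated in \cite{lee2023}. Theorem \ref{thm:window} is a substitute for \cite[Theorem 2]{lee2023}, which fails as printed (Section \ref{sec:printed}). It bounds the regret directly, and its bonus grows logarithmically with $K$.

\subsubsection{Suboptimal tempo $\Delta^*_\pi$}

As in \cite{lee2023}, we choose the tempo of $\texttt{Alg}_\tau$ by minimizing the upper bound over real $\Delta_\pi$, with $K$, $w$ and $C_1$ held fixed. Remark \ref{rem:C1} gives a bound on $C_1$ that does not depend on $\Delta_\pi$. Put $\nu:=\alpha_r\vee\alpha_p$ and $q:=1-\eta\tau$. Under Assumption \ref{ass:drift}, the terms of Theorem \ref{thm:window} that depend on $\Delta_\pi$ total at most
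\[
F(\Delta_\pi)=c_E\Delta_\pi^\nu+c_Aq^{\Delta_\pi-1},
\]
with $c_E=wC_I[B(1)]$ and $c_A=C_1(K-1)$. The next result allows any positive coefficients, so it also covers those used in \cite[Theorem 3]{lee2023}.

\begin{theorem}[Suboptimal tempo]\label{thm:tempo}
For $c_E,c_A>0$, let $k_{\texttt{Env}}:=\nu c_E$ and $k_{\texttt{Agent}}:=c_A\log(1/q)$.
\begin{itemize}
\item Case 1: $\nu=0$. Then $F$ is decreasing, so the longest available training time is best.
\item Case 2: $\nu=1$. Then $F$ is minimized over the reals at $1+\log_q(k_{\texttt{Env}}/k_{\texttt{Agent}})$.
\item Case 3: $\nu\notin\{0,1\}$ and $k_{\texttt{Agent}}=qk_{\texttt{Env}}$. Put $x:=-\log q/(\nu-1)$. The stationary points of $F$ on $(0,\infty)$ are $\exp(-W(x))$, where $W$ ranges over the real branches of the Lambert function. If $\nu>1$, there is one, and it is the minimizer. If $\nu<1$ and $x>-1/e$, then $W_{-1}$ gives the only local minimum and $W_0$ gives a local maximum. If $\nu<1$ and $x\le-1/e$, then $F$ is increasing.
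\end{itemize}
\end{theorem}

On an interval of admissible integers, it is therefore enough to compare the two endpoints and the integers next to the local minimum.

\section{Discussions}

\subsection{Comparison of the proofs}

Both proofs split the regret into the same three gaps, up to truncation of the horizon. Each gap is handled more simply here.

\begin{itemize}
\item \textbf{Training.} One identity for the odds gives both NPG rates. There is no auxiliary sequence, no matrix recursion, and no separate estimate for the convergence of $\log\pi_g$. Avoiding that estimate removes the factor $\gamma+2$.
\item \textbf{Optimal values.} One scalar backward induction replaces two horizon truncations and an occupancy-measure expansion.
\item \textbf{Execution.} The next state and action are revealed together, so one martingale difference per step replaces two interleaved sequences.
\end{itemize}

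\subsection{Two printed statements}\label{sec:printed}

\textbf{The weights in $\iota^K_H$.} Take one state, one action, $R_k=1$, $\wh R_k=0$, $\delta=0$, $\gamma=1/2$ and $H=4$. This forecast is the limit of \texttt{SW-LSE} as $\lambda\to\infty$. The regret and $C_1$ are zero, and every prediction error equals one. Without the weights $\gamma^h$, the explicit bound of \cite{lee2023} would equal $(2-4+\frac12)(K-1)+O(\sqrt K)$, which is negative for large $K$.

\medskip\noindent\textbf{The sliding-window bound on $\Reg_I$.} Take two absorbing states, one action and zero rewards, and always start in the first state. There $\iota^{(k)}_h=\gamma\wh V^k_{h+1}-\wh V^k_h\le0$. The second state is never visited, so at that state $\bar\iota^{(k)}_\infty=-2(1-\gamma)\beta/\sqrt\lambda$. With the two-sided norm used in \cite{lee2023}, this gives $\Reg_I\ge2\beta(K-1)/\sqrt\lambda$ for every $w$. The bound in \cite[Theorem 2]{lee2023} is $o(K)$ in this example when $w\to\infty$, so it cannot hold. This does not affect Theorem \ref{thm:main}.

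\section{Conclusion}

The dynamic regret theorem for \texttt{ProST-T}, including the NPG rates on which it depends, follows from an identity for the odds of two actions, a backward induction and a martingale bound. The choice of tempo still minimizes an upper bound with $K$ fixed. Comparing agents that complete different numbers of episodes, a question raised in \cite{lee2023}, is left for future work.

\appendix

\section{Related Works}

The earlier work behind this paper falls into two groups.

\medskip\noindent\textbf{Regret analysis in non-stationary RL.} The model, the algorithm, the three-way split of the regret and the Lambert-function calculation are due to \cite{lee2023}. Decompositions into prediction errors and a martingale appear in \cite{cai2020,fei2020} and are pathwise forms of the simulation lemma \cite{kearns2002}. The sliding-window estimates follow the pattern of \cite{cheung2020,ding2022,lee2023}, and testing optimism against the true optimal value is a device used in \cite{azar2017}. The follow-up work \cite{lee2024} studies pauses in training, and its bound keeps the factor $\gamma+2$.

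\medskip\noindent\textbf{Convergence of NPG.} The closest work is \cite{cen2022}, from which the rate $1-\eta\tau$, the constants $C_1,C_2$ and the approximate improvement bound \eqref{eq:improve} originate. Two of its three error terms compare an auxiliary sequence with the optimal and the current $Q$-function. Our potential amounts to adding these two comparisons at a common state, so that the auxiliary sequence drops out. The work \cite{zhan2023} extends the method of \cite{cen2022} to general regularizers and obtains a better error floor for small learning rates, which we do not recover.

Inequality \eqref{eq:step} is a pointwise form of the three-point inequality used in \cite{lan2023,xiao2022}. Those analyses, and the recent one in \cite{chen2026}, average over a suitably chosen state distribution. Our treatment of $\texttt{Alg}$ is the telescoping argument of \cite{agarwal2021,xiao2022}, carried out state by state. Statewise Bellman arguments are also developed in \cite{liu2024}, and \cite{nanda2026} uses only monotonicity and contraction to prove geometric convergence of NPG in the unregularized MDP.

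\section{Proof of Theoretical Analysis}

\subsection{Preliminaries}\label{app:prelim}

We use the Azuma--Hoeffding inequality \cite{hoeffding1963,azuma1967} in the following form. Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal F_i)$, with $X_i$ in a fixed interval of length $c_i$. Then, for $y>0$,
\[
\mathbb P\Big(\sum_i\big(X_i-\E[X_i|\mathcal F_{i-1}]\big)\ge y\Big)\le\exp\Big(-2y^2\Big/\sum_ic_i^2\Big).
\]

\begin{lemma}[Maximum principle]\label{lem:max}
If $M$ is substochastic, $c\ge0$ and $x\le\gamma Mx+c$, then $x\le c/(1-\gamma)$.
\end{lemma}
\begin{proof}
The hypothesis gives $\|x\|_+\le\gamma\|x\|_++c$.
\end{proof}

\subsection{Proofs of the main results}\label{app:main}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:train}}]
Write $Q^*,V^*$ for $\wh Q^*_\infty,\wh V^*_\infty$. Choose actions $a^*(s)$ with $Q^*(s,a^*(s))=V^*(s)$, and let $\wh P^*$ be the state kernel under these actions. Note that $\alpha\in[0,1]$. At each state $s$, omitted from the notation, \eqref{eq:npg} says that for all actions $a,b$,
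\begin{equation}\label{eq:odds}
\log\frac{\pi_{g+1}(b)}{\pi_{g+1}(a)}=\alpha\log\frac{\pi_g(b)}{\pi_g(a)}+\sigma\big(\wt Q_{(g)}(b)-\wt Q_{(g)}(a)\big).
\end{equation}

\noindent\textbf{1. Approximate improvement.} Put $\ell_g:=\log(\pi_{g+1}/\pi_g)$. Since $\sigma\tau=1-\alpha$, \eqref{eq:odds} rearranges to
\[
(\wt Q_{(g)}-\tau\log\pi_g)(a)=(\wt Q_{(g)}-\tau\log\pi_{g+1})(b)+\frac{\ell_g(a)-\alpha\ell_g(b)}\sigma.
\]
Relative entropy is non-negative, so $\ell_g$ has non-negative mean under $\pi_{g+1}$ and non-positive mean under $\pi_g$. Average over $b\sim\pi_{g+1}$ and use $Q_{(g)}=Q_{(g+1)}+\gamma\wh P(V_{(g)}-V_{(g+1)})$ on the right. This gives
\begin{equation}\label{eq:step}
(Q_{(g)}-\tau\log\pi_g)(a)\le V_{(g+1)}+\gamma\wh P^{\pi_{g+1}}(V_{(g)}-V_{(g+1)})+\frac{\ell_g(a)}\sigma+2\delta.
\end{equation}
Averaging over $a\sim\pi_g$ turns the left side into $V_{(g)}$. Lemma \ref{lem:max} then gives
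\begin{equation}\label{eq:improve}
V_{(g)}-V_{(g+1)}\le\frac{2\delta}{1-\gamma},\qquad\text{and hence}\qquad Q_{(g)}-Q_{(g+1)}\le\frac{2\gamma\delta}{1-\gamma}.
\end{equation}

\noindent\textbf{2. With entropy regularization.} Define
\[
E_g(s,a,b):=Q^*(s,a)-Q_{(g)}(s,b)+\tau\log\frac{\pi_g(b|s)}{\pi_g(a|s)},\qquad\Psi_g:=\|E_g\|_+.
\]
Take $a=a^*(s)$, use $\pi_g(a|s)\le1$, and average over $b\sim\pi_g$. We obtain
\begin{equation}\label{eq:gap}
V^*-V_{(g)}\le\Psi_g,\qquad\text{and hence}\qquad Q^*-Q_{(g)}\le\gamma\Psi_g.
\end{equation}
With $e_g:=\wt Q_{(g)}-Q_{(g)}$, multiplying \eqref{eq:odds} by $\tau$ gives the identity
\[
E_{g+1}=\alpha E_g+(1-\alpha)(Q^*-Q_{(g)})(a)+(Q_{(g)}-Q_{(g+1)})(b)+(1-\alpha)\big(e_g(b)-e_g(a)\big).
\]
By \eqref{eq:improve}, the last two terms total at most $2\delta(\gamma+\eta\tau)/(1-\gamma)=\eta\tau C_2$. Using \eqref{eq:gap} and $\alpha+(1-\alpha)\gamma=1-\eta\tau$, we get
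\begin{equation}\label{eq:contract}
\Psi_{g+1}\le\alpha\Psi_g+(1-\alpha)\|Q^*-Q_{(g)}\|_++\eta\tau C_2\le(1-\eta\tau)\Psi_g+\eta\tau C_2.
\end{equation}

It remains to express the starting value through $C_1$. Since $V^*_\tau(s)\ge Q^*_\tau(s,a^*(s))$, we have $V^*-V^*_\tau\le\gamma\wh P^*(V^*-V^*_\tau)$. Lemma \ref{lem:max} gives $V^*\le V^*_\tau$, so $Q^*\le Q^*_\tau$. Also $Q^*_\tau(a)=Q^*_\tau(b)+\tau\log(\pi^*_\tau(a)/\pi^*_\tau(b))$. Therefore
\[
\Psi_0\le\|Q^*_\tau-Q_{(0)}\|_\infty+2\tau\|\log\pi^*_\tau-\log\pi_0\|_\infty.
\]
The first inequality in \eqref{eq:contract} now gives $\Psi_1\le C_1+C_2$. The second gives $\Psi_g\le(1-\eta\tau)^{g-1}C_1+C_2$ for all $g\ge1$ by induction. Finally, entropy is at most $\log|\cA|$, so Lemma \ref{lem:max} gives $V_{(g)}-\wh V^{\pi_g}_\infty\le\tau\log|\cA|/(1-\gamma)$. Adding this to \eqref{eq:gap} at $g=\Delta_\pi$ proves the claim.

\medskip\noindent\textbf{3. Without entropy regularization.} Now $\tau=\delta=0$. By \eqref{eq:improve}, the gaps $x_g:=V^*-V_{(g)}\ge0$ are non-increasing in $g$. Taking $a=a^*(s)$ in \eqref{eq:step} therefore gives
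\[
x_{g+1}\le\gamma\wh P^*x_g+\ell_g(a^*)/\sigma.
\]
Sum over $0\le g<\Delta_\pi$. The terms $\ell_g(a^*)$ telescope to at most $L_0$, so $X:=x_1+\dots+x_{\Delta_\pi}$ satisfies $X\le\gamma\wh P^*X+\gamma D_0+L_0/\sigma$. Lemma \ref{lem:max} yields $\Delta_\pi x_{\Delta_\pi}\le X\le\gamma D_0/(1-\gamma)+L_0/\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Fix an episode, drop the index $k$, and write
\[
V^*_0-V_0=(V^*_0-\wh V^*_\infty)+(\wh V^*_\infty-\wh V_0)+(\wh V_0-V_0).
\]

\noindent\textbf{1. Optimal values.} By the definition of $\bar\iota_\infty$,
\[
Q^*_h-\wh Q^*_\infty=\bar\iota_\infty+\gamma P(V^*_{h+1}-\wh V^*_\infty).
\]
Hence $m_h:=\|V^*_h-\wh V^*_\infty\|_+$ satisfies $m_h\le\|\bar\iota_\infty\|_++\gamma m_{h+1}$, and $m_H\le r/(1-\gamma)$. The first gap is thus at most $(\|\bar\iota_\infty\|_++\gamma^Hr)/(1-\gamma)$.

\medskip\noindent\textbf{2. Training.} Rewards from step $H$ onward contribute at most $\gamma^Hr/(1-\gamma)$ to $\wh V^{\wh\pi}_\infty$. By Proposition \ref{prop:train}, the second gap is at most $\varepsilon(\Delta_\pi)+\gamma^Hr/(1-\gamma)$.

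\medskip\noindent\textbf{3. Execution.} Put $X_h:=\gamma^h(Q_h-\wh Q_h)(z_h)$ for $h<H$, and $X_H:=0$. Let $\E_h$ condition on everything before the pair $z_h$ is drawn, including earlier episodes, the current forecast and the trained policy. The Bellman equation for $Q_h$ gives $\iota_h=(Q_h-\wh Q_h)-\gamma P(V_{h+1}-\wh V_{h+1})$. Consequently,
\[
\gamma^h\iota_h(z_h)=X_h-\E_{h+1}X_{h+1},\qquad(\wh V_0-V_0)(\rho)=-\E_0X_0.
\]
Adding these identities gives
\[
(\wh V_0-V_0)(\rho)+\sum_{h<H}\gamma^h\iota_h(z_h)=\sum_{h<H}(X_h-\E_hX_h).
\]
Now sum over $k=2,\dots,K$. Each $X_h$ lies in a fixed interval of length $4r\gamma^h/(1-\gamma)$, and $\sum_{h<H}\gamma^{2h}\le H\wedge(1-\gamma^2)^{-1}$. By Azuma--Hoeffding, with probability at least $1-p/2$ the third gaps total at most $-\iota^K_H+C_p\sqrt{K-1}$. Adding the bounds of Steps 1 and 2 for all episodes completes the proof.
\end{proof}

\begin{remark}[$C_1$ stays bounded]\label{rem:C1}
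All regularized $Q$-functions are bounded by $M:=(r+\tau\log|\cA|)/(1-\gamma)$. Let $\omega(\pi):=\tau\max_{s,a,b}\log(\pi(b|s)/\pi(a|s))$. Then $\omega(\pi^*_\tau)\le2M$, and \eqref{eq:odds} gives $\omega(\pi_{g+1})\le\omega(\pi_g)\vee2(M+\delta)$. Also $\tau\|\log\pi\|_\infty\le\omega(\pi)+\tau\log|\cA|$. So, for a fixed first policy and the warm starts of \texttt{ProST-T}, $C_1$ has a deterministic bound that depends on neither $K$ nor $\Delta_\pi$ once $r$, $\tau$ and $\delta$ are fixed.
\end{remark}

\subsection{Proofs of the applications}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:window}}]
\textbf{1. Forecast error.} Fix $k$, $z$, $s'$ and $n\le KH$. Consider the first $n$ visits to $z$ from the start of the window of episode $k$. For a visit in episode $j$, record $\mathbf 1\{\text{next state}=s'\}-P_j(s'|z)$, and record zero for visits that never occur. By Azuma--Hoeffding, the sum exceeds $\sqrt{nL}$ in absolute value with probability at most $2e^{-2L}$. By a union bound, with probability at least $1-p/2$ this happens for no $(k,z,s',n)$. We work on that event.

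Let $b^r_k$ and $b^p_k$ be the sums defining $B_r$ and $B_p$, restricted to indices in the window of episode $k$. Then $\sum_kb^r_k\le wB_r$ and $\sum_kb^p_k\le wB_p$. Put $d_k:=b^r_k+\gamma Hrb^p_k/2$. Let $c\in[r_{\max},r]$ and $0\le V\le c(H-1)$. At each $z$, summing over the visits in the window, with episode $j$ and next state $s'$, we have
\begin{align*}
&(\wh R_k+\gamma\wh P_kV)-(R_k+\gamma P_kV)-2\beta u_k\\
&\qquad=u_k^2\sum\big(R_j-R_k+\gamma(P_j-P_k)V\big)+\gamma u_k^2\sum\big(V(s')-P_jV\big)-\lambda u_k^2(R_k+\gamma P_kV).
\end{align*}
The first term is at most $d_k$ in absolute value, because $|(P_j-P_k)V|\le\frac12\|P_j-P_k\|_1\,cH$. The other two are at most $cH|\cS|\sqrt L\,u_k$ and $cH\sqrt\lambda\,u_k$. Thus
\begin{equation}\label{eq:forecast}
\big|(\wh R_k+\gamma\wh P_kV)-(R_k+\gamma P_kV)-2\beta u_k\big|\le d_k+c\kappa u_k.
\end{equation}

\noindent\textbf{2. Regret.} Take $V=V^{*,k}_{h+1}$ and $c=r_{\max}$ in \eqref{eq:forecast}. Since $2\beta\ge r_{\max}\kappa$,
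\[
Q^{*,k}_h-\wh Q^{*,k}_\infty\le d_k+\gamma\wh P_k(V^{*,k}_{h+1}-\wh V^{*,k}_\infty).
\]
So Step 1 of the proof of Theorem \ref{thm:main} holds with $d_k$ in place of $\|\bar\iota^{(k)}_\infty\|_+$. Taking $V=\wh V^k_{h+1}$ and $c=r$ instead gives $-\iota^{(k)}_h\le d_k+(2\beta+r\kappa)u_k$. Since $\sum_{h<H}\gamma^h\le H\wedge(1-\gamma)^{-1}$, the terms containing $d_k$ total at most $C_I[B(\Delta_\pi)]w$. Hence, with probability at least $1-p$,
\[
\Reg\le C_I[B(\Delta_\pi)]\,w+(2\beta+r\kappa)\sum_{k,h}u_k(z^k_h)+C_p\sqrt{K-1}+\Reg_{II}.
\]

\noindent\textbf{3. Counting visits.} Split episodes $2,\dots,K$ into at most $2(K-1)/w$ consecutive blocks of length at most $w$. At the $i$th visit to $z$ within a block, at least $i-H$ visits occurred in earlier episodes of the block, and these lie in the window. Thus $\lambda+N_k(z)\ge1\vee(i-H+1)\ge i/H$. A block with $n_z$ visits to each $z$ contributes at most $\sum_z2\sqrt{Hn_z}\le2H\sqrt{|\cS||\cA|w}$, by Cauchy--Schwarz. Therefore $\sum_{k,h}u_k(z^k_h)\le4H(K-1)\sqrt{|\cS||\cA|/w}$.
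\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:tempo}}]
We have $F'(\Delta)=k_{\texttt{Env}}\Delta^{\nu-1}-k_{\texttt{Agent}}q^{\Delta-1}$. In Case 1 this is negative. In Case 2 it is increasing and vanishes at the stated point.

In Case 3, $F'$ has the sign of $\phi(\Delta):=(\nu-1)(\log\Delta+x\Delta)$. With $y=-\log\Delta$, the equation $\phi=0$ reads $ye^y=x$, which gives the stationary points. If $\nu>1$, then $\phi$ increases from $-\infty$ to $+\infty$. If $\nu<1$, then $\phi$ is strictly convex, tends to $+\infty$ at both ends of $(0,\infty)$, and has minimum $(1-\nu)(1+\log|x|)$. This minimum is negative exactly when $x>-1/e$. In that case $F'$ has signs $+,-,+$, and its larger zero corresponds to the smaller value of $y$, namely $W_{-1}(x)$.
\end{proof}

\end{document}
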